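\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loop}{\mathcal{L}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\Inhom}{\mathit{Inhom}}
\newcommand{\Sign}{\mathit{Sign}}
\newcommand{\uCand}{\mathit{uCand}}
\newcommand{\lCand}{\mathit{lCand}}
\newcommand{\dominating}{\mathit{dominating}}
\newcommand{\dominated}{\mathit{dominated}}

\begin{document}
\title{A Short Correctness Proof for Asymptotic Bounds of Prob-Solvable Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Asymptotic Bounds}
\institute{}
\maketitle

\begin{abstract}
Proof rules for probabilistic termination can be automated by bounding
polynomials over the program variables in terms of the loop counter.
Moosbrugger, Bartocci, Katoen and Kov\'acs compute such bounds for
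Prob-solvable loops from linear recurrences with symbolic constants. This paper
gives a short, self-contained proof that their algorithm is correct. The proof
rests on one elementary lemma about real sequences: the symbolic constants can be
chosen so that a recurrence bounds the program in a single late iteration, and
the bound then persists. No asymptotic estimates for solutions of recurrences are
needed. We make two conventions explicit. The symbolic constants, including one
for each monomial of a polynomial, are universally quantified, and zero is an
admissible initial value for a monomial that can vanish. Without the second
convention the statement is false in a corner case, which we describe.

\keywords{Probabilistic Programs \and Termination \and Bounding Functions \and
Difference Inequalities}
\end{abstract}

\section{Introduction}
\label{section:introduction}

\paragraph{Termination of probabilistic programs.}
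A probabilistic loop may stop with probability one, and it may do so in finite
expected time. Supermartingale-based proof rules establish or refute these
properties~\cite{CS13,CNZ17,MMKK18}. To apply such a rule, a tool has to verify
inequalities on how an expression changes during one loop iteration.

\paragraph{Automation by asymptotic bounds.}
Moosbrugger, Bartocci, Katoen and Kov\'acs~\cite{MBKK21} relax these rules so
that the inequalities are needed only from some iteration on. For Prob-solvable
loops, they check the relaxed rules by computing \emph{bounding functions}. These
are signed bounds that hold eventually, almost surely, and up to a positive
factor. The central theorem of their work~\cite[Theorem~6]{MBKK21} states that
this computation is correct. All of their termination algorithms depend on it.

\paragraph{The existing proof.}
The candidate bounds solve recurrences that start in iteration $0$, whereas the
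recursively computed bounds that enter these recurrences are valid only later.
The proof in~\cite{MBKK21} therefore starts a recurrence in a late iteration and
shifts it back. For this it applies an asymptotic shift estimate for C-finite
sequences twice, to the inhomogeneous part and to the solution, and tracks up to
four thresholds. It treats two cases for a non-negative inhomogeneous part and
leaves the non-positive one to symmetry.

\paragraph{Our proof.}
We shift nothing. The largest value of a monomial in iteration $i$ satisfies a
scalar inequality, which can be made linear from some point on. A candidate with
the same coefficient then stays above this value once it is above it.
\emph{It thus suffices to satisfy one inequality between two real numbers, and
two free constants are available to do so.} The argument covers both signs of the
inhomogeneous part and does not depend on how fast it grows.

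\paragraph{Main contributions.}
\begin{enumerate}
\item We give a short proof of~\cite[Theorem~6]{MBKK21} for all Prob-solvable
  loops and all monomials (Section~\ref{section:proof}). It assumes no result
  of~\cite{MBKK21}. The symbolic constants are read universally, and the initial
  value zero is admitted for monomials that can vanish
  (Section~\ref{section:algorithm}).
\item We show that the convention on zero, which the original proof uses tacitly,
  cannot be omitted, and we determine when it matters
  (Section~\ref{subsec:zero}).
\end{enumerate}

\section{Preliminaries}
\label{section:preliminaries}

A statement about $i\in\N$ holds \emph{eventually} if it holds for all
sufficiently large $i$. A function $\N\to\R$ is \emph{one-signed} if it is
non-negative everywhere or non-positive everywhere. The loops, branches and
bounds defined below are those of~\cite{MBKK21}.

\subsection{Programming Model}

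\begin{definition}[Prob-solvable Loop]
A \emph{Prob-solvable loop} $\Loop$ initializes its variables
$x_{(1)},\dots,x_{(m)}$ with real constants and repeats its body while a strict
polynomial inequality holds. The body updates $x_{(1)},\dots,x_{(m)}$ in this
order. The update of $x_{(j)}$ selects, with fixed probabilities, one of finitely
many assignments
\[
  x_{(j)} := \lambda x_{(j)} + Q, \qquad
  \lambda\ge 0,\quad Q\in\R[x_{(1)},\dots,x_{(j-1)}].
\]
\end{definition}

Fix one assignment of positive probability in each update. The value of a
monomial $x$ after the body is then a polynomial in the values of the variables
before the body. The finitely many polynomials obtained in this way are the
\emph{branches} of $x$. Write each branch as $\lambda x+P$, where the monomial
$x$ does not occur in $P$. The coefficients $\lambda$ form the set $\Rec(x)$, and
the polynomials $P$ form the set $\Inhom(x)$.

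Let $T\in\N\cup\{\infty\}$ be the number of iterations that $\Loop$ executes. Let
$S_i\subseteq\R^m$ consist of all $s$ such that, with positive probability, $T>i$
and the state after $i$ iterations is $s$. The set $S_i$ is finite, and every
state in $S_{i+1}$ results from a state in $S_i$ by one execution of the body. A
property of the $i$-th state has probability one given $T>i$ exactly if it holds
on $S_i$. If $\Prob(T>i)=0$, we regard both statements as vacuously true.

\subsection{Domination and Bounding Functions}

For $f,g:\N\to\R$, write $f\lesssim g$ if there is an $\alpha>0$ such that
eventually $f(i)\le\alpha g(i)$. This relation is transitive, and $f\lesssim g$
is equivalent to $-g\lesssim -f$.

For a set $F$ of functions, $\dominating(F)$ returns some $g$ with $f\lesssim g$
for all $f\in F$, and $\dominated(F)$ returns some $g$ with $g\lesssim f$ for all
$f\in F$. The returned functions are monotone, one-signed exponential polynomials
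$\sum_j p_j(i)\rho_j^i$ with $\rho_j>0$. Such a function is identically zero if
it is eventually zero, because its fastest-growing term determines its eventual
sign.\footnote{The definition in~\cite{MBKK21} also permits the base $0$, but
Section~6.1 there likewise treats an eventually vanishing exponential polynomial
as identically zero. We use no other property of exponential polynomials.}

\begin{definition}[Bounding Function]
Let $E$ be a polynomial over the variables of $\Loop$. A monotone, one-signed
function $u$ is an \emph{upper bounding function} for $E$ if there is an
$\alpha>0$ such that eventually $E\le\alpha u(i)$ on $S_i$. A function $l$ is a
\emph{lower bounding function} for $E$ if $-l$ is an upper bounding function
for~$-E$.
\end{definition}

\section{Computing Bounding Functions}
\label{section:algorithm}

Algorithm~\ref{alg:bounds} restates~\cite[Algorithm~1]{MBKK21}. It uses any set
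$\Sign(x)\subseteq\{+,-\}$ that contains the sign of every non-zero value which
$x$ takes with positive probability. Its recurrences have exponential polynomials
as inhomogeneous parts, so their solutions can be computed in closed
form~\cite{KP11}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{A Prob-solvable loop $\Loop$ and a monomial $x$}
\KwOut{Functions $l$ and $u$}
recursively compute bounding functions $l_P,u_P$ for all $P\in\Inhom(x)$
  \label{line:recursion}\;
$U:=\dominating(\{u_P\mid P\in\Inhom(x)\})$\;
$L:=\dominated(\{l_P\mid P\in\Inhom(x)\})$\;
$a:=\min\Rec(x)$, \quad $b:=\max\Rec(x)$\;
$I:=\{c_1\mid +\in\Sign(x)\}\cup\{-c_2\mid -\in\Sign(x)\}$\;
$\uCand:=$ solutions of $y_{i+1}=r y_i+d\,U(i)$ for $r\in\{a,b\}$, $y_0\in I$\;
$\lCand:=$ solutions of $y_{i+1}=r y_i+d\,L(i)$ for $r\in\{a,b\}$, $y_0\in I$\;
\Return $l:=\dominated(\lCand)$, \ $u:=\dominating(\uCand)$\;
\caption{Bounding functions for a monomial~\cite{MBKK21}}
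\label{alg:bounds}
\end{algorithm}

The constants $c_1,c_2,d$ are symbolic. Their meaning is described informally
in~\cite{MBKK21}, and we fix it by two conventions.

\paragraph{(C1) Symbolic constants are universal.}
A symbolic constant stands for every positive real. The results of $\dominating$
and $\dominated$ are valid for each instance, with a factor and a threshold that
may depend on the instance.

The same applies in line~\ref{line:recursion}. Let $P=\sum_k q_kw_k$ with
monomials $w_k$. Let $f_k$ be the upper bounding function computed for $w_k$ if
$q_k>0$, and the lower one otherwise. Then
\begin{equation}\label{eq:poly}
  u_P:=\dominating\Big(\Big\{\sum\nolimits_k\alpha_kq_kf_k\Big\}\Big)
\end{equation}
with symbolic constants $\alpha_k$, and $l_P$ is defined dually. The $\alpha_k$
restore the factors hidden in the $f_k$, as in the worked example
of~\cite[Section~5.2]{MBKK21}.

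\paragraph{(C2) Zero is an initial value if $x$ can vanish.}
If $x$ takes the value $0$ on some $S_i$, then $y_0=0$ is among the instances.
The original proof also relies on this instance: its second case sets $c_1$ to a
value that is only known to be non-negative.

\medskip\noindent
Let $J\subseteq\R$ be the set of admissible values of $y_0$. By (C1) and (C2),
$J$ is closed under multiplication by positive reals and contains every value of
$x$ on every~$S_i$.

\section{Correctness through a Single Comparison}
\label{section:proof}

We first isolate the analytic part of the proof, which does not mention programs
(Section~\ref{subsec:comparison}). Correctness then follows by induction over
monomials (Sections~\ref{subsec:monomials} and~\ref{subsec:correctness}).

\subsection{Comparing a Sequence with a Recurrence}
\label{subsec:comparison}

\begin{lemma}[Comparison]\label{lemma:comparison}
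Let $0\le a\le b$ and $\gamma>0$, let $U:\N\to\R$ be one-signed, and let
$(M_i)_{i\in\N}$ be a real sequence such that eventually
\begin{equation}\label{eq:max}
  M_{i+1}\le\max(aM_i,\,bM_i)+\gamma U(i).
\end{equation}
Let $J\subseteq\R$ be a non-empty set that is closed under multiplication by
positive reals and contains every non-zero $M_i$. Unless $M$ and $U$ are both
eventually zero, there are $r\in\{a,b\}$, $y_0\in J$ and $d>0$ such that the
solution of $y_{i+1}=ry_i+d\,U(i)$ eventually satisfies $M_i\le y_i$.
\end{lemma}

\begin{proof}
If $U$ takes a positive value, then $U\ge0$, and we replace $M_i$ by the upper
bound $\max(M_i,0)$, which still satisfies~\eqref{eq:max}. In this case we will
only use that $J$ is non-empty. Otherwise $U\le0$, so for large $i$, $M_i\le0$
implies $M_{i+1}\le0$. Either way, $M$ is eventually non-negative or eventually
non-positive. Hence there are $r\in\{a,b\}$ and $N\in\N$ with
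$M_{i+1}\le rM_i+\gamma U(i)$ for all $i\ge N$. For every $d$ with
$dU\ge\gamma U$, this gives
\begin{equation}\label{eq:gap}
  y_{i+1}-M_{i+1}\ \ge\ r\,(y_i-M_i)\qquad\text{for all } i\ge N.
\end{equation}
If $r=0$, we are done with $d=\gamma$ and any $y_0\in J$. If $r>0$, then
by~\eqref{eq:gap} it suffices to achieve, for a single $n\ge N$,
\[
  M_n\ \le\ y_n=r^ny_0+d\sum_{j<n}r^{n-1-j}U(j).
\]
\begin{itemize}
\item If $U(k)>0$ for some $k$, take $n>\max(k,N)$ and any $y_0\in J$. The sum is
  positive, so a large $d\ge\gamma$ works.
\item If $U\le0$ and $M_n>0$ for some $n\ge N$, take $d=\gamma$ and $y_0=tM_n$
  with $t$ large.
\item If $U\le0$ and $M_n<0$ for some $n\ge N$, take $d=t\gamma$ and $y_0=tM_n$
  with $t\in(0,1]$ small. Then $dU\ge\gamma U$, and $y_n\to0$ as $t\to0$.
\end{itemize}
Otherwise, $U\le0$ and $M_i=0$ for all $i\ge N$. Then $0\le\gamma U(i)$, and thus
$U(i)=0$, for all $i\ge N$. This is the excluded case.\qed
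\end{proof}

\subsection{Branches of Monomials}
\label{subsec:monomials}

We order the monomials $\prod_jx_{(j)}^{e_j}$ lexicographically by
$(e_m,\dots,e_1)$. This is a well-order. The next fact is
known~\cite{BKS19,MBKK21}, and we include its proof.

\begin{lemma}[Shape of Branches]\label{lemma:branches}
In every branch $\lambda x+P$ of a monomial $x$, we have $\lambda\ge0$, and all
monomials of $P$ are smaller than $x$.
\end{lemma}

\begin{proof}
Fix the assignments. By induction on $j$, the new value of $x_{(j)}$ is
$\lambda_jx_{(j)}+Q_j$, where $\lambda_j\ge0$ and $Q_j$ is a polynomial in the
old values of $x_{(1)},\dots,x_{(j-1)}$. The branch of $x=\prod_jx_{(j)}^{e_j}$
is thus $\prod_j(\lambda_jx_{(j)}+Q_j)^{e_j}$. Expand this product. The term that
uses no $Q_j$ is $(\prod_j\lambda_j^{e_j})\,x$. In any other term, let $j$ be the
largest index for which $Q_j$ is used. Each monomial of that term has exponent
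$e_k$ in $x_{(k)}$ for all $k>j$, and an exponent below $e_j$ in $x_{(j)}$.\qed
\end{proof}

\subsection{Correctness of the Algorithm}
\label{subsec:correctness}

\begin{theorem}[Correctness of Algorithm~\ref{alg:bounds}]\label{th:main}
Let $\Loop$ be a Prob-solvable loop and $x$ a monomial over its variables. With
the conventions \textup{(C1)} and \textup{(C2)}, Algorithm~\ref{alg:bounds}
terminates, $l$ is a lower bounding function for $x$, and $u$ is an upper
bounding function for $x$.
\end{theorem}

\begin{proof}
We use induction over the order on monomials. By Lemma~\ref{lemma:branches}, the
finitely many recursive calls concern smaller monomials. So they terminate and
return bounding functions, and the call on $x$ terminates. The functions $l$ and
$u$ are monotone and one-signed by construction. If some $S_i$ is empty, then so
are all later ones, and nothing remains to be shown. Otherwise, put
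\[
  M_i:=\max_{s\in S_i}x(s).
\]

Let $P\in\Inhom(x)$. Adding the bounds for its monomials shows that $P$ is
eventually bounded above on $S_i$ by an instance of the sum in~\eqref{eq:poly}.
Since $u_P\lesssim U$, there is a $\gamma_P>0$ such that eventually
$P\le\gamma_PU(i)$ on $S_i$. One constant $\gamma$ serves all $P$: the largest
$\gamma_P$ if $U\ge0$, and the smallest otherwise.

For every $s'\in S_{i+1}$ there are $s\in S_i$ and a branch $\lambda x+P$ with
$x(s')=\lambda x(s)+P(s)$. As $0\le a\le\lambda\le b$, we obtain for all large
$i$ that
\[
  x(s')\ \le\ \lambda M_i+\gamma U(i)\ \le\ \max(aM_i,\,bM_i)+\gamma U(i).
\]
Thus~\eqref{eq:max} holds, and Lemma~\ref{lemma:comparison} yields an instance
$y$ of $\uCand$ with $M_i\le y_i$ eventually. In the case excluded by the lemma,
$U\equiv0$ and $0\in J$, so $y\equiv0$ is such an instance. Hence
$M\lesssim y\lesssim u$, and $u$ is an upper bounding function for $x$.

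For the lower bound, apply the same argument with $-x$, $-P$, $-l_P$, $-L$, $-J$
in place of $x$, $P$, $u_P$, $U$, $J$. The coefficients $\lambda$ are unchanged.
The candidates become the negatives of those in $\lCand$, and $-l$ dominates
them.\qed
\end{proof}

\begin{example}[A Negative Bound]
Consider a loop with a guard that is always true, the initialization $x:=-1$, and
a body that chooses between $x:=x-3$ and $x:=2x-3$. Here $a=1$, $b=2$ and
$M_i=-1-3i$, and we may take $U=-1$, $\gamma=3$ and $J=(-\infty,0)$. The proof of
Lemma~\ref{lemma:comparison} selects $r=1$. Whichever $n$ is used, its third item
gives $y_i=t\,(M_n-3i)$, and $t=1/2$ ensures $y_n\ge M_n$. So $-i$ is an upper
bounding function for $x$.
\end{example}

\subsection{The Initial Value Zero}
\label{subsec:zero}

The proof of Theorem~\ref{th:main} is complete. We now show that (C2) is required
by the statement itself.

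\begin{example}[Necessity of (C2)]\label{ex:zero}
Consider the loop with initialization $x:=0$, guard $x>-1$, and a body that
chooses between $x:=x+1$ and $x:=x$ with probability $1/2$ each. We have
$\Rec(x)=\{1\}$ and $\Inhom(x)=\{0,1\}$, and we may take $L=0$ and
$\Sign(x)=\{+\}$. If $c_1$ is strictly positive, then $\lCand$ consists of the
positive constants, so $l=1$ is a legal output. However,
$\Prob(x=0\text{ after $i$ iterations}\mid T>i)=2^{-i}>0$ for all $i$. Hence $l$
is not a lower bounding function.
\end{example}

The next proposition shows that, for non-empty $\Sign(x)$, errors can originate
only in this way. We state it for $u$; the statement for $l$ follows by negation.

\begin{proposition}[Strictly Positive Constants]\label{prop:strict}
Keep \textup{(C1)} but drop \textup{(C2)}, so that $c_1,c_2>0$. Consider a call
on $x$ with $\Sign(x)\ne\emptyset$ whose recursive calls have returned bounding
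functions. Then $u$ is an upper bounding function for $x$, unless
\[
  U\equiv0,\quad a>0,\quad \Sign(x)=\{-\},\quad
  \text{and $x$ has a zero in $S_i$ for all large $i$.}
\]
If these four conditions hold, then $-a^i$ is a legal result of
$\dominating(\uCand)$ but not an upper bounding function for $x$.
\end{proposition}

\begin{proof}
As $J\ne\emptyset$, the proof of Theorem~\ref{th:main} needs (C2) only if
$U\equiv0$ and $M$ is eventually zero. The candidates are then $y_0r^i$. If
$+\in\Sign(x)$ or $a=0$, one of them is eventually non-negative, which suffices.
Otherwise, the four conditions hold. Under these conditions, every candidate has
the form $-c_2r^i\le-c_2a^i$. So $-a^i$ dominates $\uCand$. It is negative,
however, while $x$ has a zero in $S_i$ for all large~$i$.\qed
\end{proof}

\section{Related Work}
\label{section:related-work}

\paragraph*{Bounding Functions}
The algorithm and its correctness theorem are due to Moosbrugger et
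al.~\cite{MBKK21}. From their proof we keep the idea of taking the largest of the
finitely many values of a monomial and comparing it, by induction, with a
recurrence whose coefficient is $a$ or $b$ according to the sign. What we add is
the choice of constants in Lemma~\ref{lemma:comparison}, which replaces the shift
estimates, together with the treatment of non-positive $U$ and of zero. The tool
\textsc{Amber}~\cite{Amber21,Amber22} extends the method to symbolic parameters
and further distributions, which we do not consider. The proof in~\cite{MBKK21}
is the only earlier one known to us, and our comparisons refer to it.
Prob-solvable loops and the use of a monomial order for their analysis go back to
Bartocci, Kov\'acs and Stankovi\v{c}~\cite{BKS19}.

\paragraph*{Difference Inequalities}
Propagating a bound as in~\eqref{eq:gap} is the classical comparison argument
behind discrete Gronwall inequalities~\cite{Agarwal00}. In cost analysis, it
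appears as the use of inductive bounds for monotone recurrence
equations~\cite{RLMH24}.

\paragraph*{Other Approaches}
Frohn and Giesl~\cite{FG19} decide termination of deterministic triangular affine
integer loops from the dominant terms of exact closed forms. Winkler and
Kov\'acs~\cite{WK25} use tail bounds to prove finite expected runtime for a class
of polynomial random walks.

\section{Conclusion}
\label{section:conclusion}

We proved that the algorithm of~\cite{MBKK21} computes bounding functions for all
monomials of Prob-solvable loops, when its symbolic constants are read
universally and zero is admitted as an initial value for monomials that can
vanish. The proof reduces the claim to one scalar inequality and compares it with
a candidate in a single iteration. Probabilities enter only through the finite
sets $S_i$. The same proof therefore applies when the assignments are selected
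non-deterministically, with $S_i$ the set of states reachable in $i$ iterations
that satisfy the guard.

\begin{thebibliography}{12}

\bibitem{Agarwal00}
Agarwal, R.P.: Difference Equations and Inequalities: Theory, Methods, and
Applications, 2nd edn. Marcel Dekker (2000)

\bibitem{BKS19}
Bartocci, E., Kov\'acs, L., Stankovi\v{c}, M.: Automatic generation of
moment-based invariants for Prob-solvable loops. In: Proc.\ of ATVA (2019).
arXiv:1905.02835

\bibitem{CS13}
Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with
martingales. In: Proc.\ of CAV (2013)

\bibitem{CNZ17}
Chatterjee, K., Novotn\'y, P., \v{Z}ikeli\'c, D.: Stochastic invariants for
probabilistic termination. In: Proc.\ of POPL (2017)

\bibitem{FG19}
Frohn, F., Giesl, J.: Termination of triangular integer loops is decidable. In:
Proc.\ of CAV (2019). arXiv:1905.08664

\bibitem{KP11}
Kauers, M., Paule, P.: The Concrete Tetrahedron. Springer (2011)

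\bibitem{MMKK18}
McIver, A., Morgan, C., Kaminski, B.L., Katoen, J.P.: A new proof rule for
almost-sure termination. Proc.\ ACM Program.\ Lang.\ \textbf{2}(POPL) (2018)

\bibitem{MBKK21}
Moosbrugger, M., Bartocci, E., Katoen, J.P., Kov\'acs, L.: Automated termination
analysis of polynomial probabilistic programs. In: Proc.\ of ESOP (2021).
arXiv:2010.03444

\bibitem{Amber21}
Moosbrugger, M., Bartocci, E., Katoen, J.P., Kov\'acs, L.: The probabilistic
termination tool Amber. In: Proc.\ of FM, pp.\ 667--675 (2021). arXiv:2107.13072

\bibitem{Amber22}
Moosbrugger, M., Bartocci, E., Katoen, J.P., Kov\'acs, L.: The probabilistic
termination tool Amber. Formal Methods in System Design \textbf{61}(1), 90--109
(2022)

\bibitem{RLMH24}
Rustenholz, L., Lopez-Garcia, P., Morales, J.F., Hermenegildo, M.V.: An order
theory framework of recurrence equations for static cost analysis -- dynamic
inference of non-linear inequality invariants (2024). arXiv:2406.18260

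\bibitem{WK25}
Winkler, L., Kov\'acs, L.: Positive almost-sure termination of polynomial random
walks (2025). arXiv:2504.19575

\end{thebibliography}
\end{document}
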